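# A Short Convergence Proof for Lipschitz FDT Filters and Graph Neural Networks on Sampled Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Ruiz and Ribeiro bound the difference between a manifold filter and the same filter on a sampled geometric graph. Their proof imports convergence rates for graph eigenvalues and eigenvectors. We give a short, self-contained proof that needs neither. The graph joins $n$ independent uniform points of a smooth closed $d$-dimensional manifold whenever they are within distance $\sqrt\epsilon$. The signal has norm at most one, and both it and its filtered version are bounded. If the frequency response is $A_h$-Lipschitz and varies by at most $\gamma$ beyond a fixed frequency, the error is at most $\gamma+CA_h\sqrt\epsilon$ with probability at least $1-2n\exp(-cn\epsilon^{d/2+2})$. This contains their bound for frequency difference threshold (FDT) filters, with frequency groups read as intervals, and removes from it the number of groups and the logarithmic term. Their bound for graph neural networks with non-amplifying filters and normalized Lipschitz nonlinearities follows.

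**Index Terms**—Graph filters, graph neural networks, manifold neural networks, random geometric graphs, convergence rate

## I. INTRODUCTION

Point clouds and other geometric data are often modeled as samples from a manifold and processed on a graph that links nearby samples. Graph filters and graph neural networks (GNNs) then stand in for manifold filters and manifold neural networks (MNNs). A finite-sample bound on their difference tells us how many samples are needed and why a trained network can be reused on another sample.

Wang, Ruiz and Ribeiro [1, Theorem 1] give such a bound for Lipschitz FDT filters, without assuming that the signal is bandlimited; see also [2]. They split the filter into frequency groups and compare graph and manifold eigenpairs one at a time. The hard step is imported from Calder and García Trillos [3]. It rests on transport maps, asymptotically sharp comparisons of Dirichlet energies in both directions [4], [5], preliminary spectral rates, and a second argument that improves these rates using spectral gaps.

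In this paper we prove the bound without locating any graph eigenvalue or eigenvector. An FDT filter is almost constant above some frequency $\Lambda$. It is therefore enough to know that graph signals orthogonal to the first $m$ sampled eigenfunctions have Rayleigh quotient at least $\Lambda$. Since $m$ is ours to choose, the proof of this fact may lose any constant factor, and one crude local average suffices (Proposition 2). A matrix inequality with a one-line proof then handles the low and the high frequencies alike. The only outside inputs are Bernstein's inequality and textbook facts about compact manifolds. The statement in [1] leaves some conventions implicit, notably the size of the signal and the meaning of a frequency group. We spell these out in Section IV-B.

Several ingredients come from earlier work. Levie et al. [6] bound the error of a Lipschitz filter on bandlimited signals by the error of the Laplacian, which is our low-frequency step. The matrix inequality is in Kittaneh [7], and measuring almost-invariance by an off-diagonal block is classical [8]. Pointwise consistency is standard [3], [9], and its use to upgrade a rough preliminary estimate is an idea of [3]. Our local average is a Nadaraya–Watson version of the interpolation of Burago, Ivanov and Kurylev [4]. The contribution here is the observation that a one-sided estimate with an arbitrary constant can replace spectral convergence in this problem.

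Other convergence rates for MNNs assume bandlimited signals or filters and also import spectral convergence [10], [11]. Cheng and Wu [12] treat bounded signals without eigenvectors, for the heat semigroup and Gaussian weights. Sharper rates for eigenpairs follow from multiscale Poincaré inequalities [13], [14], which we do not need.

Section II fixes notation. Section III states two properties of the sampled graph, and Section IV states the convergence theorems. Section V concludes. The proofs are in Appendices A–D.

## II. PRELIMINARIES

### A. Graph Filters and Graph Neural Networks

Signals on a graph with $n$ nodes carry the inner product $\langle \mathbf v,\mathbf v'\rangle_n=\frac1n\sum_j v_jv_j'$, whose norm $\|\cdot\|_n$ is the $L^2(\mathbf G_n)$ norm of [1]. A frequency response $\hat h:[0,\infty)\to\mathbb R$ and a graph Laplacian $\mathbf L_n$ define the filter $\mathbf h(\mathbf L_n)$, which multiplies each eigenvector of eigenvalue $\lambda$ by $\hat h(\lambda)$. A GNN with pointwise nonlinearity $\sigma$ computes

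$$\mathbf x_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}\mathbf h_l^{pq}(\mathbf L_n)\mathbf x_{l-1}^q\Big),\qquad 1\le p\le F_l,\quad 1\le l\le L. \tag{1}$$

We write $\boldsymbol\Phi(\mathbf H,\mathbf L_n,\mathbf x)$ for its output, where $\mathbf H$ collects the filters.

### B. Manifold Filters and Manifold Neural Networks

Let $\mathcal M$ be a smooth compact $d$-dimensional submanifold of a Euclidean space, without boundary. Let $\mu$ be its uniform probability measure and $\|\cdot\|$ the norm of $L^2(\mu)$. We scale the Laplace–Beltrami operator as

$$\mathcal L=-\kappa\Delta,\qquad \kappa=\frac1{2\operatorname{Vol}(\mathcal M)}. \tag{2}$$

The factor $\kappa$ is suppressed in [1]. It is dictated by the edge weights below and agrees with [3].

The operator has eigenvalues $0=\lambda_1\le\lambda_2\le\cdots\to\infty$ and an orthonormal basis of smooth eigenfunctions $\phi_i$. Put $E_m=\operatorname{span}\{\phi_1,\dots,\phi_m\}$. Every Lipschitz function $\psi$ satisfies

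$$\sum_i\lambda_i\langle\psi,\phi_i\rangle^2=\kappa\|\nabla\psi\|^2. \tag{3}$$

The manifold filter is $\mathbf h(\mathcal L)f=\sum_i\hat h(\lambda_i)\langle f,\phi_i\rangle\phi_i$. Using these filters in (1) defines the MNN $\boldsymbol\Phi(\mathbf H,\mathcal L,f)$, with features $f_l^p$.

The filters of [1] have the form $\int_0^\infty\tilde h(t)e^{-t\mathcal L}dt$. For an integrable impulse response $\tilde h$, the maximum principle gives

$$\|\mathbf h(\mathcal L)f\|_\infty\le\|\tilde h\|_{L^1}\|f\|_\infty. \tag{4}$$

Such filters thus map bounded signals to bounded signals. So do filters whose response is constant beyond some frequency.

## III. SPARSE GRAPHS SAMPLED FROM MANIFOLDS

Draw $x_1,\dots,x_n$ independently from $\mu$ and write $r=\sqrt\epsilon$. With $\alpha_d$ the volume of the unit ball of $\mathbb R^d$, the graph Laplacian of [1] is

$$[\mathbf L_n\mathbf v]_j=\frac{d+2}{\alpha_d\,n\,r^{d+2}}\sum_{k:\,|x_k-x_j|\le r}(v_j-v_k). \tag{5}$$

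The sampling operator is $\mathbf Pf=(f(x_1),\dots,f(x_n))$. We set $B(x,t)=\{y\in\mathcal M:|y-x|<t\}$.

Call an event *likely* if it fails with probability at most $Cn\exp(-cnr^{d+4})$, where $C,c>0$ do not depend on $n$ or $r$. The intersection of a fixed number of likely events is likely. The prefactor $C$ can always be replaced by $2$ at the cost of decreasing $c$: a probability $p$ satisfies $p\le p^\tau$ for $0<\tau\le1$, and we can choose $C^\tau\le2$.

The first proposition collects routine consequences of concentration.

**Proposition 1** (Sampling estimates) *There is $r_{\mathcal M}\in(0,1]$ such that the following events are likely, the first for all $r>0$ and the others for $r\le r_{\mathcal M}$.*

*(a) For a fixed bounded function $\xi$,*

$$\Big|\frac1n\sum_j\xi(x_j)-\int\xi\,d\mu\Big|\le r\qquad\text{and}\qquad\|\mathbf P\xi\|_n\le\|\xi\|+r.$$

*The constants in the probability depend only on $d$ and an upper bound for $|\xi|$.*

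*(b) For every $x\in\mathcal M$, the ball $B(x,r/4)$ contains at least $c_0nr^d$ samples and $B(x,r/2)$ contains at most $C_0nr^d$ samples. Here $c_0,C_0>0$ depend only on $\mathcal M$.*

*(c) For a fixed smooth function $\phi$, $\ \|\mathbf L_n\mathbf P\phi-\mathbf P\mathcal L\phi\|_n\le C_\phi r$.*

**Proof.** See Appendix A. ∎

The second proposition is deterministic. It takes the place of spectral convergence.

**Proposition 2** (High-frequency lower bound) *For every $\Lambda>0$ there are $m$ and $r_0\in(0,r_{\mathcal M}]$, depending only on $\mathcal M$ and $\Lambda$, such that $\lambda_{m+1}\ge\Lambda$ and the following holds. If $r\le r_0$ and the samples satisfy Proposition 1(b), then*

$$\langle\mathbf v,\mathbf L_n\mathbf v\rangle_n\ge\Lambda\|\mathbf v\|_n^2\qquad\text{for all }\mathbf v\perp\mathbf PE_m. \tag{6}$$

**Proof.** See Appendix B. ∎

We allow $\lambda_{m+1}$ to be a large multiple of $\Lambda$. This is why it is enough to count samples up to constant factors.

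## IV. CONVERGENCE OF GRAPH FILTERS AND GNNS

### A. Lipschitz Filters on Different Spaces

We compare filters through the following inequality, in which $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Lemma 1** ([7]) *Let $S,T$ be positive semidefinite operators on finite-dimensional inner product spaces, and let $X$ be a linear map from the space of $T$ to that of $S$. If $g$ is $1$-Lipschitz on $[0,\infty)$, then*

$$\|g(S)X-Xg(T)\|_{\rm HS}\le\|SX-XT\|_{\rm HS}.$$

**Proof.** In orthonormal eigenbases of $S$ and $T$, the two matrices have entries $(g(s_i)-g(t_j))X_{ij}$ and $(s_i-t_j)X_{ij}$. ∎

### B. Graph Filter Convergence

**Definition 1** (Flat filter) A filter is *$(\Lambda,\gamma)$-flat* if $|\hat h(\lambda)-\hat h(\lambda')|\le\gamma$ for all $\lambda,\lambda'\ge\Lambda$.

**Theorem 1** (Convergence of graph filters) *Fix $\Lambda>0$. Let $\mathbf h$ be $(\Lambda,\gamma)$-flat with an $A_h$-Lipschitz response, $A_h>0$. Let $\|f\|\le1$, and suppose that $f$ and $\mathbf h(\mathcal L)f$ are bounded. Then, for all $n\ge1$ and $\epsilon>0$, with probability at least $1-2n\exp(-cn\epsilon^{d/2+2})$,*

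$$\|\mathbf h(\mathbf L_n)\mathbf Pf-\mathbf P\mathbf h(\mathcal L)f\|_n\le\gamma+C_\Lambda A_h\sqrt\epsilon. \tag{7}$$

*The constant $C_\Lambda$ depends only on $\mathcal M$ and $\Lambda$. The constant $c>0$ depends only on these and on a common upper bound $b$ for $|f|$, $|\hat h|/A_h$ and $|\mathbf h(\mathcal L)f|/A_h$.*

**Proof.** See Appendix C. ∎

An $\alpha$-FDT filter in [1] comes with $N$ frequency groups that cover the spectrum and are more than $\alpha$ apart. Its response varies by at most $\gamma$ on each group. We read [1, Theorem 1] with the following conventions.

- **Groups are intervals.** The threshold applies to all frequencies of a group, including those between manifold eigenvalues. It is used this way in [1, (31)], where it is applied to the graph Laplacian.
- **The last group contains $[\lambda_{K+1},\infty)$.** This is the stated purpose in [1] of the lower bound on $\alpha$ in terms of $K$. In any case one of the $N$ intervals is a half-line, so an FDT filter is flat for some $\Lambda$.
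- **The signal is bounded and $\|f\|\le1$.** No norm of $f$ is displayed in [1].
- **Constants depend on the geometry of $\mathcal M$,** as do those that [1] imports from [3]. The constant in the exponent, unspecified in [1], also depends on $b$.

Appendix E shows that the statement fails if the groups contain only eigenvalues, if arbitrary $L^2$ signals are allowed, or if the constant in the exponent must be uniform over all filters.

**Corollary 1** ([1, Theorem 1]) *Under these conventions, let $\mathbf h$ have an integrable impulse response and be $A_h$-Lipschitz and $\alpha$-FDT with $\gamma=C_{K,2}\sqrt\epsilon/\alpha$. With probability at least $1-2n\exp(-cn\epsilon^{d/2+2})$,*

$$\|\mathbf h(\mathbf L_n)\mathbf Pf-\mathbf P\mathbf h(\mathcal L)f\|_n\le\Big(\frac{NC_{K,2}}\alpha+A_hC_{K,1}\Big)\sqrt\epsilon+C_{gc}\sqrt{\frac{\log n}n}, \tag{8}$$

*where $C_{K,1}$ depends only on $\mathcal M$ and $K$. One may replace $N$ by $1$ and take $C_{gc}=0$.*

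**Proof.** The output is bounded by (4). Apply Theorem 1 with $\Lambda=1+\lambda_{K+1}$ and put $C_{K,1}=C_\Lambda$. ∎

The conditions $\alpha^2\gg\epsilon$ and $\epsilon>(\log n/n)^{2/d}$ of [1] are not used, and repeated eigenvalues need no special treatment. For $\epsilon\le1$, the probability bound implies the same bound with any larger power of $\epsilon$, such as $\epsilon^{d+4}$.

Here, as in [1], the probability bound is informative only when $n\epsilon^{d/2+2}$ is at least of order $\log n$. For fixed $A_h$ and $b$, taking $\epsilon$ to be a large multiple of $(\log n/n)^{2/(d+4)}$ gives the error $\gamma+O((\log n/n)^{1/(d+4)})$. The discussion in [1] also mentions the rate $(\log n/n)^{1/d}$ for graphs of logarithmic degree. The probability bound is vacuous in that regime, and we do not claim that rate.

**Remark 1** Boundedness serves only to make the failure probability exponentially small. Without it, for any $\|f\|\le1$ and $\delta\in(0,1)$, the error is at most $\delta^{-1/2}\big(\gamma+C_\Lambda(A_h+\gamma)\sqrt\epsilon\big)$ with probability at least $1-\delta-2n\exp(-cn\epsilon^{d/2+2})$. Both constants then depend only on $\mathcal M$ and $\Lambda$. This is proved at the end of Appendix C.

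### C. GNN Convergence

**Assumption 1** The nonlinearity is $1$-Lipschitz with $\sigma(0)=0$. Every filter satisfies $|\hat h|\le1$ and maps bounded manifold signals to bounded signals.

The non-amplifying condition $|\hat h|\le1$ is also used in the proof of [1, Theorem 2]. The last condition holds for integrable impulse responses by (4).

**Theorem 2** (Convergence of GNNs) *Consider $L$ layers with $F_0=F_L=1$ and $F_l=F$ otherwise. Suppose that Assumption 1 holds, that all filters are $A_h$-Lipschitz and $(\Lambda,\gamma)$-flat, and that $f$ is bounded with $\|f\|\le1$. With probability at least $1-2n\exp(-cn\epsilon^{d/2+2})$,*

$$\|\boldsymbol\Phi(\mathbf H,\mathbf L_n,\mathbf Pf)-\mathbf P\boldsymbol\Phi(\mathbf H,\mathcal L,f)\|_n\le LF^{L-1}\big(\gamma+C_\Lambda A_h\sqrt\epsilon\big), \tag{9}$$

*where $c>0$ depends on $\mathcal M$, $\Lambda$, $f$ and the network.*

**Proof.** See Appendix D. ∎

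For the filters of Corollary 1, this implies the bound of [1, Theorem 2].

## V. CONCLUSION

We have proved the filter and network bounds of [1], under the conventions of Section IV, without spectral convergence. Pointwise consistency makes the span of finitely many sampled eigenfunctions almost invariant. A crude energy estimate places its complement in the range where the filter is flat. Only the Lipschitz constant and the last frequency group enter the error bound.

## APPENDIX

Every event is likely when $nr^{d+4}<2$, so we assume $nr^{d+4}\ge2$. For $r\le1$ this gives $n\ge\max\{2,r^{-d},r^{-2}\}$.

We choose $r_{\mathcal M}$ below half the injectivity radius and so small that the following standard facts hold, uniformly in $x\in\mathcal M$ and $t\le r_{\mathcal M}$.

- The measure $\mu(B(x,t))$ lies between two positive constant multiples of $t^d$.
- Points at Euclidean distance $t$ are at geodesic distance at most $2t$.
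- In normal coordinates $y=\exp_xz$ with $|z|\le2r_{\mathcal M}$, the volume density is $1+O(|z|^2)$ and $|y-x|=|z|+O(|z|^3)$.

### A. Proof of Proposition 1

We use Bernstein's inequality [15]. If $\bar Y$ is the mean of $k$ independent copies of $Y$, with $|Y|\le a$ and $\mathbb EY^2\le s^2$, then

$$\mathbb P\big(|\bar Y-\mathbb EY|>t\big)\le2\exp\Big(-\frac{kt^2}{2s^2+2at}\Big). \tag{10}$$

(a) Let $|\xi|\le a$. Both claims hold surely if $r\ge2a$. Otherwise apply (10) to $\xi$ with $t=r$, and to $\xi^2$ with $t=r(2\|\xi\|+r)$, using $\int\xi^4d\mu\le a^2\|\xi\|^2$. Each failure probability is at most $2\exp(-nr^2/(6a^2))$, and $r^2\ge(2a)^{-d-2}r^{d+4}$.

(b) Take a maximal $r/8$-separated subset of $\mathcal M$. By volume it has $O(r^{-d})=O(n)$ points. By (10), a ball of measure $p$ contains between $np/2$ and $3np/2$ samples, except with probability $2e^{-np/12}$. It is therefore likely that this holds for all balls $B(y,r/8)$ and $B(y,r)$ centered in the subset. Every $x$ has such a center $y$ with $B(y,r/8)\subset B(x,r/4)$ and $B(x,r/2)\subset B(y,r)$.

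(c) Condition on $x_j=x$. Then $[\mathbf L_n\mathbf P\phi]_j$ is $(n-1)/n$ times the mean of $n-1$ independent copies of

$$Y=\frac{d+2}{\alpha_dr^{d+2}}\,\mathbf 1_{\{|y-x|\le r\}}\big(\phi(x)-\phi(y)\big),\qquad y\sim\mu.$$

We compute $\mathbb EY$ in normal coordinates. The region $|y-x|\le r$ differs from $|z|\le r$ by a set of volume $O(r^{d+2})$, the density is $1+O(r^2)$, and $\phi(x)-\phi(y)=O(r)$. Replacing the region by $|z|\le r$ and the density by $1$ thus changes the integral of $\phi(x)-\phi(y)$ by $O(r^{d+3})$. By Taylor's formula and the symmetry of the ball,

$$\int_{|z|\le r}\big(\phi(x)-\phi(\exp_xz)\big)dz=-\frac{\alpha_dr^{d+2}}{2(d+2)}\Delta\phi(x)+O(r^{d+3}).$$

Hence $\mathbb EY=\mathcal L\phi(x)+O(r)$.

Also $|Y|=O(r^{-d-1})$ and $\mathbb EY^2=O(r^{-d-2})$. So (10) with $t=r$ has failure probability at most $2\exp(-cnr^{d+4})$. The factor $(n-1)/n$ costs $O(1/n)=O(r)$, and a union bound over $j$ finishes the proof. ∎

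### B. Proof of Proposition 2

Here $C$ depends only on $\mathcal M$, while $C_m$ may also depend on $m$. For any graph signal $\mathbf v$, put

$$\mathcal E=\langle\mathbf v,\mathbf L_n\mathbf v\rangle_n=\frac{d+2}{2\alpha_dn^2r^{d+2}}\sum_{j,k:\,|x_j-x_k|\le r}(v_j-v_k)^2.$$

Let $J(x)=\{j:x_j\in B(x,r/2)\}$, $s_j(x)=(r/2-|x-x_j|)_+$ and $W=\sum_js_j$. The counts in Proposition 1(b) give $|J|\le C_0nr^d$ and $W\ge c_0nr^{d+1}/4$. Define the local average and the local variation

$$\psi(x)=\sum_j\frac{s_j(x)}{W(x)}v_j,\qquad q(x)=\frac1{nr^d}\sum_{j\in J(x)}\big(v_j-\psi(x)\big)^2.$$

Since $s_k/W\le C/(nr^d)$, Jensen's inequality gives

$$q(x)\le\frac C{(nr^d)^2}\sum_{j,k\in J(x)}(v_j-v_k)^2.$$

A pair $j,k$ occurs in this sum only if $|x_j-x_k|\le r$, and then only for $x$ in a set of measure at most $Cr^d$. Therefore

$$\int q\,d\mu\le Cr^2\mathcal E. \tag{11}$$

The function $\psi$ is Lipschitz. Almost everywhere, $\nabla\psi=W^{-1}\sum_{j\in J}(v_j-\psi)\nabla s_j$ with $|\nabla s_j|\le1$. Cauchy–Schwarz gives $|\nabla\psi|^2\le Cq/r^2$, so $\|\nabla\psi\|^2\le C\mathcal E$.

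Let $u$ be the orthogonal projection of $\psi$ onto $E_m$, where $\lambda_{m+1}>0$. By (3) and the equivalence of norms in finite dimension,

$$\|\psi-u\|^2\le\frac{C\mathcal E}{\lambda_{m+1}},\qquad\|\nabla u\|_\infty^2\le C_m\|\nabla u\|^2\le C_m\mathcal E. \tag{12}$$

For $x\in B(x_j,r/2)$ it follows that

$$\big(v_j-u(x_j)\big)^2\le3\big(v_j-\psi(x)\big)^2+3\big(\psi(x)-u(x)\big)^2+C_mr^2\mathcal E.$$

Average over $x\in B(x_j,r/2)$ and then over $j$. Using $|J|\le C_0nr^d$, (11) and (12), we get

$$\|\mathbf v-\mathbf Pu\|_n^2\le C\int q\,d\mu+C\|\psi-u\|^2+C_mr^2\mathcal E\le\Big(\frac C{\lambda_{m+1}}+C_mr^2\Big)\mathcal E. \tag{13}$$

Choose $m$ with $\lambda_{m+1}\ge\max\{1,2C\}\Lambda$, and then $r_0\le r_{\mathcal M}$ with $C_mr_0^2\le1/(2\Lambda)$. If $\mathbf v\perp\mathbf PE_m$, then $\|\mathbf v\|_n^2\le\|\mathbf v-\mathbf Pu\|_n^2\le\mathcal E/\Lambda$. ∎

### C. Proof of Theorem 1

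Here $C$ depends only on $\mathcal M$ and $\Lambda$. By scaling we may take $A_h=1$. We may also take $\gamma$ to be the actual oscillation of $\hat h$ on $[\Lambda,\infty)$, so that $\gamma\le2b$.

Subtracting a constant from $\hat h$ does not change the error. Subtract the midpoint of its range on $[\Lambda,\infty)$. The resulting $1$-Lipschitz function $g$ satisfies

$$|g|\le\gamma/2\ \text{ on }[\Lambda,\infty),\qquad|g|\le\beta:=1+\Lambda+\gamma/2\ \text{ on }[0,\infty).$$

Write $e=\|g(\mathbf L_n)\mathbf Pf-\mathbf Pg(\mathcal L)f\|_n$. Take $m$ and $r_0$ from Proposition 2, decreasing $r_0$ so that $mr_0\le3/4$. Suppose first that $r\le r_0$.

*The good event.* Let $R$ be the restriction of $\mathbf L_n\mathbf P-\mathbf P\mathcal L$ to $E_m$. Apply Proposition 1(b), Proposition 1(c) to each $\phi_i$, and Proposition 1(a) to each $\phi_i\phi_k$, for $i,k\le m$. It is then likely that (6) holds together with

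$$\|R\|_{\rm HS}\le Cr,\qquad\|\mathbf Pz\|_n^2\ge(1-mr)\|z\|^2\ge\tfrac14\|z\|^2\quad(z\in E_m). \tag{14}$$

We work on this event. Let $\Pi$ be the orthogonal projection onto $V=\mathbf PE_m$, and let $Q=I-\Pi$.

*Low frequencies.* Lemma 1 with $S=\mathbf L_n$, $T=\mathcal L|_{E_m}$ and $X=\mathbf P|_{E_m}$ gives

$$\|g(\mathbf L_n)\mathbf Pz-\mathbf Pg(\mathcal L)z\|_n\le Cr\|z\|\qquad(z\in E_m). \tag{15}$$

*High frequencies.* For $z\in E_m$ we have $Q\mathbf L_n\mathbf Pz=QRz$. By (14), $Q\mathbf L_n\Pi$ has operator norm at most $Cr$. Its rank is at most $m$, so its adjoint satisfies $\|\Pi\mathbf L_nQ\|_{\rm HS}\le Cr$.

Now let $X$ be the inclusion of $V^\perp$ in $\mathbb R^n$, and let $T=Q\mathbf L_n|_{V^\perp}$. Then $\mathbf L_nX-XT=\Pi\mathbf L_nX$. By (6), the spectrum of $T$ lies in $[\Lambda,\infty)$, so $\|g(T)\|_{\rm op}\le\gamma/2$. Lemma 1 gives

$$\|g(\mathbf L_n)Q\|_{\rm op}\le\gamma/2+Cr. \tag{16}$$

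*Adding the two.* Write $f=u+w$ with $u\in E_m$ and $w\perp E_m$. Then $\|u\|,\|w\|\le1$, and $\|g(\mathcal L)w\|\le\gamma/2$ because $\lambda_{m+1}\ge\Lambda$. Put

$$\rho=\Big(\sum_{i\le m}\langle\mathbf Pw,\mathbf P\phi_i\rangle_n^2\Big)^{1/2}.$$

By (14), every unit vector of $V$ is $\mathbf Pz$ for some $z\in E_m$ with $\|z\|\le2$. Hence $\|\Pi\mathbf Pw\|_n\le2\rho$. The error vector equals

$$\big[g(\mathbf L_n)\mathbf Pu-\mathbf Pg(\mathcal L)u\big]+g(\mathbf L_n)\Pi\mathbf Pw+g(\mathbf L_n)Q\mathbf Pw-\mathbf Pg(\mathcal L)w,$$

so (15) and (16) yield

$$e\le Cr+2\beta\rho+(\gamma/2+Cr)\|\mathbf Pw\|_n+\|\mathbf Pg(\mathcal L)w\|_n. \tag{17}$$

We have $\|u\|_\infty\le C$, $\|g(\mathcal L)u\|_\infty\le C\beta$ and $\|g(\mathcal L)f\|_\infty\le b+b^2$. Thus the functions $\beta w\phi_i$ for $i\le m$, $\beta w$ and $g(\mathcal L)w$ are bounded in terms of $\mathcal M$, $\Lambda$ and $b$. The first $m$ of them have mean zero. By Proposition 1(a), it is likely that

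$$\beta\rho\le\sqrt m\,r,\qquad\|\mathbf Pw\|_n\le1+r/\beta,\qquad\|\mathbf Pg(\mathcal L)w\|_n\le\gamma/2+r.$$

Since $\beta\ge\max\{1,\gamma/2\}$, inserting these in (17) gives $e\le\gamma+Cr$.

If instead $r>r_0$, apply Proposition 1(a) to $\beta f$ and $g(\mathcal L)f$. It is likely that

$$e\le\beta\|\mathbf Pf\|_n+\|\mathbf Pg(\mathcal L)f\|_n\le2\beta+2r\le\gamma+Cr. \tag{18}$$

This proves (7). ∎

*Proof of Remark 1.* The good event and (17) do not use boundedness. We have $\mathbb E\|\mathbf P\xi\|_n^2=\|\xi\|^2$ for every $\xi\in L^2(\mu)$, and $\mathbb E\rho^2=n^{-1}\sum_{i\le m}\|w\phi_i\|^2\le Cr^2$. So the right side of (17) has root mean square at most $\gamma+C(1+\gamma)r$. For $r>r_0$, the same is true of the first bound in (18). Apply Markov's inequality to the square. ∎

### D. Proof of Theorem 2

We follow the layer recursion of [1]. Put $a_0=1$ and $a_l=F_{l-1}a_{l-1}$. Assumption 1 shows by induction that the features $f_l^p$ are bounded and that $\|f_l^p\|\le a_l$. They do not depend on the samples.

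Let $\eta=\gamma+C_\Lambda A_h\sqrt\epsilon$. By Theorem 1, it is likely that every filter $\mathbf h_l^{pq}$ has error at most $\eta a_{l-1}$ on its input $f_{l-1}^q$. Let $e_l=\max_p\|\mathbf x_l^p-\mathbf Pf_l^p\|_n$. Sampling commutes with $\sigma$, and neither $\sigma$ nor a graph filter increases distances. Therefore

$$e_0=0,\qquad e_l\le F_{l-1}(e_{l-1}+\eta a_{l-1}).$$

By induction $e_l\le l\eta a_l$, and $a_L=F^{L-1}$. ∎

### E. Need for the Conventions of Section IV-B

These examples are not used in the proofs. Let $\mathcal M=(S^1)^d\subset\mathbb R^{2d}$, whose eigenvalues lie in $\kappa\mathbb Z$, and let $\theta\in[-\pi,\pi)$ be the first angle. Polynomials in $(1+\lambda)^{-1}$ without constant term have integrable impulse responses. By Weierstrass's theorem, they approximate any smooth compactly supported response uniformly, together with its derivative.

*1) Unbounded signals.* Fix $\epsilon,\gamma>0$. Take $\hat h(\lambda)=\gamma/(1+\lambda)$ and $f$ proportional to $|\theta|^{-1/4}$. The manifold output has summable Fourier coefficients and so is bounded. Since $\|\mathbf L_n\|_{\rm op}$ is bounded independently of $n$, the graph output has norm at least a constant times $|f(x_1)|/\sqrt n$. The error thus exceeds any fixed level with probability at least a constant times $n^{-2}$, which is not exponentially small.

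*2) An exponent uniform in the filter.* Fix $\epsilon,\gamma>0$ and take $f=\frac\pi4\operatorname{sign}(\cos\theta)$. Choose a smooth Lipschitz response, bounded by $\gamma/4$, that equals $(-1)^{(k-1)/2}\gamma/4$ at $\kappa k^2$ for odd $k\ge1$. The output is $\frac\gamma8\log|\cot(\theta/2)|$. For fixed $t>0$, it exceeds $t\sqrt n$ on a set of measure at least $e^{-C\sqrt n}$.

Cutting off and approximating the response gives filters with integrable impulse responses, with $|\hat h|\le\gamma/2$ and a common Lipschitz constant, whose outputs converge to this one in $L^2$. So for each $n$, one of them has error at least $t-\gamma/2$ with probability at least $\frac12e^{-C\sqrt n}$.

*3) A threshold imposed only at eigenvalues.* Let $f=\cos k\theta$. By symmetry, the mean $\mathbb EY$ in Appendix A, with $\phi=f$, equals $\nu(r)f(x)$. Here $\nu$ is continuous, $\nu(r)\to\kappa k^2$ as $r\to0$, and $\nu(r)\le C/r^2$ with $C$ independent of $k$. Choose $r=O(1/k)$ with $\nu(r)=\kappa(k^2-\frac12)$.

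Take a smooth $1$-Lipschitz bump supported in $(\kappa(k^2-1),\kappa k^2)$, with value $\kappa/4$ at $\nu(r)$. A close approximant $\hat h$ is $2$-Lipschitz and as small as we please at every manifold eigenvalue. As $n\to\infty$, the law of large numbers gives $\|\mathbf L_n\mathbf Pf-\nu(r)\mathbf Pf\|_n\to0$ in probability. By Lemma 1, the error tends in probability to

$$|\hat h(\nu(r))-\hat h(\kappa k^2)|/\sqrt2\ge\kappa/10.$$

For fixed $\alpha$, $K$ and $N$, the right side of (8) tends to $O(1/k)$. So (8) fails for large $k$.
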